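# EPSILON SUBDIFFERENTIALS OF VECTOR FUNCTIONS: WHEN THE BRØNDSTED–ROCKAFELLAR THEOREM NEEDS NO CONVEXITY

Claude

*Autonomous unpublished manuscript*

Stamate proved a Brøndsted–Rockafellar theorem for convex functions from a Banach space $X$ into a locally convex space $Z$ ordered by a closed, pointed, convex cone with an interior point $\varepsilon$. We study when convexity can be omitted from it. In the second section we introduce an index $\rho=\rho(X,Z,\varepsilon)\in[0,1]$. If $\rho>0$, the theorem, formulated with Pareto subgradients, holds for every proper lower semicontinuous function, with any constant larger than $1/\rho$. The subgradients obtained are strict rather than weak. If $X$ is infinite-dimensional, no constant smaller than $1/\rho$ works. In the third section we compute the index. For separable $X$, the classical constant $1$ works in $L^\infty[0,1]$, in $\ell^\infty/c_0$ and in von Neumann algebras without minimal projections, while $\rho=0$ for every separable $Z$. The fourth section treats $L^p[0,1]$, $1\le p<\infty$, whose cone has empty interior. There the nonconvex theorem, with corrections dominated by $\varepsilon$, holds exactly when $X$ is finite-dimensional.

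**1. Preliminaries.** Throughout, $X\ne\{0\}$ is a real Banach space and $\kappa$ is the least cardinality of a dense subset of $X$. The space $Z\neq\{0\}$ is a real Hausdorff locally convex space, ordered by a closed, convex, pointed cone $Z_+$ with dual cone $Z_+^*$. We write $\mathcal L(X,Z)$ for the continuous linear operators.

A function $f:X\to Z\cup\{+\infty\}$ is proper if $\operatorname{dom}f=f^{-1}(Z)$ is nonempty. As in [10] and [13], it is *lower semicontinuous* (l.s.c.) if both of the following hold:

i) for $x\in\operatorname{dom}f$ and each neighbourhood $V$ of $f(x)$, we have $f(y)\in(V+Z_+)\cup\{+\infty\}$ for all $y$ near $x$;

ii) for $x\notin\operatorname{dom}f$ and each $z\in Z$, we have $f(y)\ge z$ for all $y$ near $x$.

The sets $\{y\mid f(y)\le z\}$ are then closed. Moreover, $f-T$ is l.s.c. whenever $T\in\mathcal L(X,Z)$ maps the unit ball into an order interval. This is automatic if $\operatorname{Int}Z_+\ne\emptyset$, or if $\dim X<\infty$ and $Z$ is a lattice.

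**Definition 1.1.** For $x,y\in\operatorname{dom}f$ and $T\in\mathcal L(X,Z)$ put $D(y)=f(y)-f(x)-T(y-x)$. Let $\varepsilon\in Z_+$.

1. $T$ is a *Pareto $\varepsilon$-subgradient*, $T\in\partial^\varepsilon_{\not>}f(x)$, if $D(y)+\varepsilon\notin-Z_+\setminus\{0\}$ for all $y\in\operatorname{dom}f$.
2. When $\operatorname{Int}Z_+\neq\emptyset$, $T$ is a *weak Pareto $\varepsilon$-subgradient*, $T\in w\partial^\varepsilon_{\not>}f(x)$, if $D(y)+\varepsilon\notin-\operatorname{Int}Z_+$ for all $y\in\operatorname{dom}f$.
3. $T$ is a *strict Pareto subgradient*, $T\in s\partial_{\not>}f(x)$, if $D(y)\notin-Z_+$ for all $y\in\operatorname{dom}f\setminus\{x\}$.

We omit the superscript when $\varepsilon=0$. Thus
$$s\partial_{\not>}f(x)\subset\partial_{\not>}f(x)\subset w\partial_{\not>}f(x).$$

For a fixed $\varepsilon\in Z_+\setminus\{0\}$ we use the scalarizing functional of Gerth and Weidner [5],
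$$\varphi(z)=\inf\{t\in\mathbb R\mid z\le t\varepsilon\}\in(-\infty,+\infty].$$
It is sublinear and increasing, $\varphi(z+t\varepsilon)=\varphi(z)+t$, and $\varphi(z)\le t$ if and only if $z\le t\varepsilon$. With the convention $\varphi(+\infty)=+\infty$, the function $\varphi\circ f$ is therefore l.s.c. whenever $f$ is. We set
$$\|z\|_\varepsilon=\max\{\varphi(z),\varphi(-z)\},\qquad \|R\|_\varepsilon=\sup_{\|v\|\le1}\|Rv\|_\varepsilon\quad(R\in\mathcal L(X,Z)).$$
The inequality $\|R\|_\varepsilon\le\mu$ means that $\pm Rv\le\mu\|v\|\varepsilon$ for all $v$. It implies $\|z^*\circ R\|\le\mu z^*(\varepsilon)$ for every $z^*\in Z_+^*$.

Suppose that $\varepsilon\in\operatorname{Int}Z_+$. Then $\|\cdot\|_\varepsilon$ is a continuous norm on $Z$, for which $\varphi$ is $1$-Lipschitz, and $\varphi(z)<0$ if and only if $z\in-\operatorname{Int}Z_+$. Furthermore $\varphi(z)=\max_{s\in S}s(z)$, where $S=\{s\in Z_+^*\mid s(\varepsilon)=1\}$ is weak\* compact.

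**2. ε-subdifferentials via orthogonal operators.** Brøndsted and Rockafellar [2] showed that an $\varepsilon$-subgradient of a real l.s.c. convex function on a Banach space is close to an exact subgradient at a nearby point. Versions for convex vector functions were given by Henkel [8] and Stamate [13]. We recall the principal assertion of the latter.

**Theorem 2.1.** ([13, Theorem 2.3]) *Let $\varepsilon\in\operatorname{Int}Z_+$, let $f$ be convex, proper and l.s.c., and let $T\in w\partial^\varepsilon_{\not>}f(u)$. Given $\lambda>0$, one can find $u_\lambda\in X$, $T'\in\mathcal L(X,Z)$ and $z^*\in Z^*_+\setminus\{0\}$ with*
$$\|u-u_\lambda\|\le\lambda,\qquad z^*\circ T'\in\partial(z^*\circ f)(u_\lambda),\qquad\|z^*\circ(T-T')\|\le z^*(\varepsilon)/\lambda .$$

For convex $f$, separation shows that the middle condition holds for some $z^*\in Z_+^*\setminus\{0\}$ exactly when $T'\in w\partial_{\not>}f(u_\lambda)$. Only this second formulation can extend to nonconvex functions, since for $f=f_0\varepsilon$ the first one requires a global subgradient of the real function $f_0$.

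For nonconvex functions, the usual variational principles use nonlinear perturbations [3], [4], [7], [15]. Stegall's principle [14] uses linear ones, but it requires the Radon–Nikodým property and does not place the minimizer near a prescribed approximate one. We know of no earlier version of Theorem 2.1 for arbitrary l.s.c. functions.

Our approach is to replace the norm in Ekeland's principle by a linear operator. In this section and the next, $\varepsilon\in\operatorname{Int}Z_+$ unless stated otherwise.

**Definition 2.1.** A number $c\ge0$ is *admissible* for $(X,Z,\varepsilon)$ if for every $A\subset Z$ of cardinality at most $\kappa$ there is $R\in\mathcal L(X,Z)$ with $\|R\|_\varepsilon\le1$ and
$$\varphi(z+Rv)\ge\varphi(z)+c\|v\|\qquad\forall z\in A,\ \forall v\in X.\tag{1}$$
The supremum of the admissible numbers is denoted by $\rho=\rho(X,Z,\varepsilon)$.

The number $0$ is always admissible, and $\rho\le1$. By homogeneity and continuity, it suffices to verify (1) for $z$ a positive rational multiple of an element of $A$ and $v$ in a dense subset of the unit sphere.

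Condition (1) is a one-sided analogue of the octahedrality of a norm (Godefroy [6]). Operator and transfinite forms of octahedrality are studied in [1], [11] and [12].

The first proposition is a special case of the vector Ekeland principle of [7], [15].

**Proposition 2.1.** *Let $\varepsilon\in Z_+\setminus\{0\}$, let $g$ be proper and l.s.c., and let $u\in\operatorname{dom}g$ satisfy $\varphi(g(y)-g(u))\ge-1$ for all $y\in\operatorname{dom}g$. For each $\lambda>0$ there is $x\in\operatorname{dom}g$ such that*
$$\|x-u\|\le\lambda,\qquad g(x)+\lambda^{-1}\|x-u\|\varepsilon\le g(u),\tag{2}$$
$$\varphi(g(y)-g(x))+\lambda^{-1}\|y-x\|>0\qquad\forall y\in\operatorname{dom}g\setminus\{x\}.\tag{3}$$

**Proof.** The function $h(y)=\varphi(g(y)-g(u))$ is l.s.c., with $h\ge-1$ and $h(u)=0$. Ekeland's principle [3] gives $x$ with $h(x)+\lambda^{-1}\|x-u\|\le0$ and $h(y)+\lambda^{-1}\|y-x\|>h(x)$ for $y\ne x$. The first inequality gives (2). The second gives (3), because $h(y)\le\varphi(g(y)-g(x))+h(x)$. □

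The next proposition shows that a single operator serves for all increments of an l.s.c. function.

**Proposition 2.2.** *Let $c$ be admissible and let $g$ be proper and l.s.c. There is $R\in\mathcal L(X,Z)$ with $\|R\|_\varepsilon\le1$ such that*
$$\varphi(g(y)-g(x)+Rv)\ge\varphi(g(y)-g(x))+c\|v\|\qquad\forall x,y\in\operatorname{dom}g,\ \forall v\in X.\tag{4}$$

**Proof.** For $m,n\ge1$ let
$$D_{m,n}=\{x\in\operatorname{dom}g\mid g(y)\ge g(x)-\varepsilon/m\ \text{ whenever }\|y-x\|<1/n\}.$$
The set $g(x)-\varepsilon/m+Z_+$ is a neighbourhood of $g(x)$. Hence $\bigcup_nD_{m,n}=\operatorname{dom}g$ for each $m$. If $x,x'\in D_{m,n}$ and $\|x-x'\|<1/n$, the defining inequality applies in both directions, so $\|g(x)-g(x')\|_\varepsilon\le1/m$.

Choose in each $D_{m,n}$ a dense subset of cardinality at most $\kappa$, and let $D_0$ be the union of these subsets. Then $g(D_0)$ is $\|\cdot\|_\varepsilon$-dense in $g(\operatorname{dom}g)$. Take $R$ satisfying (1) for $A=g(D_0)-g(D_0)$. Since $\varphi$ is $\|\cdot\|_\varepsilon$-Lipschitz, (4) follows. □

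**Theorem 2.2.** *Let $c>0$ be admissible for $(X,Z,\varepsilon)$. Let $f:X\to Z\cup\{+\infty\}$ be proper and l.s.c., not necessarily convex, and let $T\in\mathcal L(X,Z)$ and $\lambda>0$. Then there is $T_\lambda\in\mathcal L(X,Z)$ with*
$$\|T-T_\lambda\|_\varepsilon\le\frac1{c\lambda}$$
*and with the following property. For every $u\in\operatorname{dom}f$ such that $T\in w\partial^\varepsilon_{\not>}f(u)$, there is $u_\lambda\in\operatorname{dom}f$ such that*
$$\|u-u_\lambda\|\le\lambda,\qquad T_\lambda\in s\partial_{\not>}f(u_\lambda),\qquad f(u_\lambda)-Tu_\lambda\le f(u)-Tu .$$

**Proof.** Put $g=f-T$, take $R$ from Proposition 2.2, and let $T_\lambda=T-R/(c\lambda)$. The relation $T\in w\partial^\varepsilon_{\not>}f(u)$ says that $\varphi(g(y)-g(u))\ge-1$ on $\operatorname{dom}f$. Let $u_\lambda=x$ be given by Proposition 2.1. The first and third assertions follow from (2). For $y\in\operatorname{dom}f\setminus\{x\}$, relations (4) and (3) give
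$$\begin{aligned}\varphi\big(f(y)-f(x)-T_\lambda(y-x)\big)&=\varphi\Big(g(y)-g(x)+R\,\frac{y-x}{c\lambda}\Big)\\&\ge\varphi(g(y)-g(x))+\lambda^{-1}\|y-x\|>0 .\end{aligned}$$
Hence $f(y)-f(x)-T_\lambda(y-x)\notin-Z_+$. □

**Remark 2.1.** The operator $T_\lambda$ does not depend on $u$. This cannot be achieved for real functions, even convex ones. For $f(x)=e^x$, the number $0$ is a $1$-subgradient at every $u\le0$, whereas each slope is an exact subgradient at one point at most.

In infinite dimensions, Theorem 2.2 has a converse with the same constant.

**Theorem 2.3.** *Let $\dim X=\infty$ and let $\lambda,\mu>0$ satisfy $\lambda\mu\rho<1$. There is a continuous function $f:X\to Z$ with $0\in\partial^\varepsilon_{\not>}f(0)$ for which no pair $(x,T')$ satisfies*
$$\|x\|\le\lambda,\qquad\|T'\|_\varepsilon\le\mu,\qquad T'\in w\partial_{\not>}f(x).\tag{5}$$

**Proof.** Choose $r>\lambda$, $\theta\in(0,1)$ and $\eta>0$ such that
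$$c:=\frac{\theta}{r\mu}-\eta>\rho,\qquad r(1-2\eta)>\lambda .$$
Since $c$ is not admissible, there is a nonempty set $A$ of cardinality at most $\kappa$ for which no $R$ with $\|R\|_\varepsilon\le1$ satisfies (1). Fix a dense subset $V$ of the unit sphere, of cardinality at most $\kappa$. Regarding $\kappa$ as an initial ordinal, list as $(a_i,v_i)_{i<\kappa}$ all pairs $(qa,v)$ with $q>0$ rational, $a\in A$ and $v\in V$. Repetitions are allowed.

We first move the $v_i$ apart, defining points $w_i$ by transfinite recursion. The closed span $Y_i$ of $\{v_i\}\cup\{w_j\mid j<i\}$ is finite-dimensional or has density less than $\kappa$, so $Y_i\ne X$. Riesz's lemma gives a unit vector $e_i$ with $\operatorname{dist}(e_i,Y_i)\ge1/2$. Put $w_i=v_i+\eta e_i$. Then $\|w_i-w_j\|\ge\eta/2$ for $i\ne j$.

Now let
$$z_i=r\mu\big(a_i-\varphi(a_i)\varepsilon\big)-\theta\varepsilon,\qquad\beta_i(y)=\max\Big\{0,\ 1-\frac{8\|y-rw_i\|}{r\eta}\Big\}.$$
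We have $\varphi(z_i)=-\theta$. The supports of the $\beta_i$ are at mutual distance at least $r\eta/4$, and they miss the ball $\|y\|\le\lambda$. Hence, with $\beta=\sum_i\beta_i$, the function
$$f(y)=2\mu(1-\beta(y))\|y\|\varepsilon+\sum_i\beta_i(y)z_i$$
is continuous. It satisfies $f(0)=0$ and
$$\varphi(f(y))=2\mu(1-\beta(y))\|y\|-\theta\beta(y)>-1 .$$
Thus $0\in\partial^\varepsilon_{\not>}f(0)$.

Suppose that (5) holds. Testing the subgradient relation at $y=0$ gives
$$0\le\varphi(-2\mu\|x\|\varepsilon+T'x)\le-\mu\|x\|,$$
so $x=0$. Put $R=-T'/\mu$, so that $\|R\|_\varepsilon\le1$. Testing at $y=rw_i$ gives
$$0\le\varphi(z_i+r\mu Rw_i)=r\mu\big(\varphi(a_i+Rw_i)-\varphi(a_i)\big)-\theta .$$
Since $\|w_i-v_i\|=\eta$, we obtain $\varphi(a_i+Rv_i)\ge\varphi(a_i)+c$ for every $i$. So $R$ satisfies (1), contrary to the choice of $A$. □

For infinite-dimensional $X$, the Brøndsted–Rockafellar property with distances $\lambda$ and $\mu$ therefore holds for all proper l.s.c. functions when $\lambda\mu\rho>1$, and fails when $\lambda\mu\rho<1$. The threshold is the same for weak, Pareto and strict subgradients. We make no sharpness claim for finite-dimensional $X$.

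When $\rho>0$, the density corollary of [13] also extends, without convexity, normality or order completeness.

**Corollary 2.1.** *Let $\rho>0$ and let $f$ be proper and l.s.c. The following are equivalent:*

1. *$w\partial_{\not>}f(x)\ne\emptyset$ for some $x\in\operatorname{dom}f$;*
2. *for some $b>0$, $\varphi(f(y))\ge-b(1+\|y\|)$ on $\operatorname{dom}f$;*
3. *the points $x$ with $s\partial_{\not>}f(x)\neq\emptyset$ are dense in $\operatorname{dom}f$.*

**Proof.** Clearly 3 implies 1. If $T\in w\partial_{\not>}f(x)$, then $\varphi(f(y))\ge-\|f(x)\|_\varepsilon-\|T\|_\varepsilon\|y-x\|$, which gives 2.

Assume 2, and let $u\in\operatorname{dom}f$ and $\delta>0$. The function $\varphi\circ f+b\|\cdot\|$ is l.s.c. and bounded below. Ekeland's principle, with a sufficiently large slope $\alpha$, gives $x\in\operatorname{dom}f$ with $\|x-u\|\le\delta$ and
$$\varphi(f(y)-f(x))\ge\varphi(f(y))-\varphi(f(x))>-(\alpha+b)\|y-x\|$$
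for $y\in\operatorname{dom}f\setminus\{x\}$. Take an admissible $c>0$, and take $R$ from Proposition 2.2 with $g=f$. By (4), $-(\alpha+b)R/c\in s\partial_{\not>}f(x)$. □

Every ordered space considered here can be enlarged so that Theorem 2.2 applies.

**Proposition 2.3.** *There are a compact Hausdorff space $Q$ and a continuous positive operator $J:Z\to C(Q)$ such that $J\varepsilon=\mathbf 1$, $\max Jz=\varphi(z)$ for all $z$, and $1$ is admissible for $(X,C(Q),\mathbf 1)$.*

**Proof.** Let $B$ be the unit ball of $X^*$ with the weak\* topology, and let $\Gamma$ have cardinality larger than $\kappa$. Put $Q=S\times B^\Gamma$ and $(Jz)(s,b)=s(z)$. By the Stone–Weierstrass theorem, each element of $C(Q)$ depends only on $s$ and countably many coordinates of $b$. Given $A\subset C(Q)$ of cardinality at most $\kappa$, choose $\gamma\in\Gamma$ on which no element of $A$ depends, and set $(Rv)(s,b)=b_\gamma(v)$. Then $\|R\|\le1$ and $\max(a+Rv)=\max a+\|v\|$ for $a\in A$. □

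**Remark 2.2.** Theorem 2.2 consequently contains Theorem 2.1, for every $Z$. Apply it to $Jf$ and $JT$, obtaining $u_\lambda$ and $\widetilde T=JT-R/\lambda$. If $f$ is convex, the set
$$\{Jf(y)-Jf(u_\lambda)-\widetilde T(y-u_\lambda)\mid y\in\operatorname{dom}f\}+C(Q)_+$$
is convex and misses $-\operatorname{Int}C(Q)_+$. By separation, some probability measure $\nu$ is nonnegative on it. Then $z^*=\nu\circ J$ and $T'v=Tv-\lambda^{-1}\nu(Rv)\varepsilon$ have the required properties.

**3. The index via the structure of the ordered space.** We begin with an obstruction.

**Proposition 3.1.** *If $Z$ is separable, then $\rho=0$.*

**Proof.** Let $c$ be admissible and take $R$ for a countable dense set $A$. By continuity, (1) holds for all $z\in Z$. For a unit vector $v$, the pair $(0,-v)$ gives $\varphi(-Rv)\ge c$. The pair $(-Rv,v)$ then gives $0\ge\varphi(-Rv)+c\ge2c$. □

**Proposition 3.2.** *Let $X$ be separable, and let $Z$ be the self-adjoint part of a von Neumann algebra $M$, with its usual norm and order. If $M$ has no minimal projection, then $1$ is admissible. Otherwise $\rho=0$.*

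**Proof.** Using the order isomorphism $z\mapsto\varepsilon^{-1/2}z\varepsilon^{-1/2}$, we may assume $\varepsilon=1$. Let $M$ act on $H$. Then $\varphi(z)=\sup_{\|\xi\|=1}\langle z\xi,\xi\rangle$ is l.s.c. for the weak operator topology.

Suppose that there is no minimal projection. The unit ball $\mathcal B$ of $\mathcal L(X,Z)$ is compact Hausdorff under pointwise weak operator convergence. For $z\in Z$, $\|v\|=1$ and $\delta>0$, the set
$$O(z,v,\delta)=\{R\in\mathcal B\mid\varphi(z+Rv)>\varphi(z)+1-\delta\}$$
is open. We show that it is dense.

The spectral projection $p$ of $z$ for $[\varphi(z)-\delta/2,\varphi(z)]$ is nonzero. It dominates a sequence of nonzero, pairwise orthogonal projections $q_n\in M$, and $q_n\to0$ strongly. Choose $x^*\in X^*$ with $\|x^*\|=x^*(v)=1$. Given $R_0\in\mathcal B$, define
$$R_nw=(1-q_n)(R_0w)(1-q_n)+x^*(w)q_n\qquad(w\in X).$$
Then $R_n\in\mathcal B$ and $R_n\to R_0$. A unit vector $\xi\in q_nH$ satisfies $\langle(z+R_nv)\xi,\xi\rangle\ge\varphi(z)-\delta/2+1$, so $R_n\in O(z,v,\delta)$.

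Let $A$ be countable. By Baire's theorem, some $R$ belongs to all the sets $O(qa,v,1/m)$, where $a\in A$, $q>0$ is rational, $m\ge1$, and $v$ runs through a countable dense subset of the sphere. This $R$ satisfies (1) with $c=1$.

Suppose now that $p$ is a minimal projection. Then $pap=s(a)p$ for a state $s$. Let $a\in Z$ with $\|a\|\le1$, let $n>2$, and let $\xi$ be a unit vector. With $t=\|(1-p)\xi\|$ we have
$$\langle(a-n(1-p))\xi,\xi\rangle\le s(a)+2t-(n-2)t^2\le s(a)+\frac1{n-2}.$$
The functional $\varphi$ vanishes on $A=\{-n(1-p)\mid n=3,4,\dots\}$. If $R\in\mathcal B$ satisfies (1) for this set and $\|v\|=1$, then $c\le\pm s(Rv)+1/(n-2)$ for both signs and all $n\ge3$. Hence $c=0$. □

For a compact Hausdorff space $Q$, the answer involves the *reaping number* $\mathfrak r(Q)$ of Avilés, Langemets, Martín and Rueda Zoca [1, Definition 4.3]. We need only the condition $\mathfrak r(Q)>\aleph_0$. It means that for every countable family of nonempty open sets there are two disjoint closed sets, each of which meets every member of the family. The relation between this invariant and transfinite octahedrality of $C(Q)$ is known [1], [12, Section 4]. The following is the one-sided variant needed here.

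**Proposition 3.3.** *Let $X$ be separable and $Z=C(Q)$. If $\mathfrak r(Q)>\aleph_0$, then $1$ is admissible. Otherwise $\rho=0$.*

**Proof.** After dividing by $\varepsilon$, we may assume that $\varepsilon=\mathbf 1$ and $\varphi(z)=\max z$.

Suppose that $\mathfrak r(Q)>\aleph_0$, and let $A$ be countable. Let $\mathcal U_0$ consist of the sets $\{z>\max z-1/m\}$ with $z\in A$ and $m\ge1$. Given a countable family $\mathcal U_{j-1}$ of nonempty open sets, choose two disjoint closed sets meeting all its members. By Urysohn's lemma, they have open neighbourhoods $O_{j,0},O_{j,1}$ on which a continuous $h_j:Q\to[0,1]$ equals $0$ and $1$, respectively. Put
$$\mathcal U_j=\{U\cap O_{j,i}\mid U\in\mathcal U_{j-1},\ i=0,1\}.$$

Let $h=\sum_{j\ge1}2\cdot3^{-j}h_j$. For $U\in\mathcal U_0$, all the sets $U\cap O_{1,i_1}\cap\dots\cap O_{k,i_k}$ are nonempty. So the closure of $h(U)$ contains the Cantor set $\Delta$.

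As in the proof of the Banach–Mazur theorem, take a weak\* continuous map $\pi$ of $\Delta$ onto the unit ball of $X^*$, and extend it affinely over the gaps to $[0,1]$. Define $(Rv)(q)=\langle\pi(h(q)),v\rangle$. Then $\|R\|\le1$, and $\sup_URv=\|v\|$ for all $U\in\mathcal U_0$. This gives (1) with $c=1$.

Conversely, let $c>0$ be admissible and let $U_1,U_2,\dots$ be nonempty open sets. Choose $z_n\in C(Q)$ with $\max z_n=0$ and $z_n=-2$ off $U_n$. Take $R$ for $A=\{z_n\mid n\geq1\}$, and let $w=Rv$ with $\|v\|=1$. Since $\max(z_n\pm w)\ge c$ and $|w|\le1$, the disjoint closed sets $\{w\ge c\}$ and $\{w\le-c\}$ both meet every $U_n$. □

The condition $\mathfrak r(Q)>\aleph_0$ holds for $Q=\beta\mathbb N\setminus\mathbb N$, because one subset of $\mathbb N$ can split each of countably many infinite sets into two infinite parts. In this case $C(Q)=\ell^\infty/c_0$. Theorems 2.2 and 2.3 now give the following result.

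**Corollary 3.1.** *Let $X$ be separable. Let $Z$ be the self-adjoint part of a von Neumann algebra without minimal projections, for example $L^\infty[0,1]$, or a space $C(Q)$ with $\mathfrak r(Q)>\aleph_0$, for example $\ell^\infty/c_0$. Let $f$ be proper and l.s.c., $\varepsilon\in\operatorname{Int}Z_+$, $T\in w\partial^\varepsilon_{\not>}f(u)$ and $\lambda>0$. Then there are $u_\lambda$ and $T'\in s\partial_{\not>}f(u_\lambda)$ with*
$$\|u-u_\lambda\|\le\lambda,\qquad\|z^*\circ(T-T')\|\le z^*(\varepsilon)/\lambda\quad\forall z^*\in Z^*_+ .$$
*If in addition $\dim X=\infty$, the statement fails in every other von Neumann algebra and every other space $C(Q)$, even when $1/\lambda$ is replaced by an arbitrary finite bound.*

The index can also lie strictly between $0$ and $1$.

**Proposition 3.4.** *Let $X$ be separable and $\Gamma$ uncountable. Let $Z=\mathbb R\times\ell^1(\Gamma)$, with $Z_+=\{(t,w)\mid t\ge\|w\|_1\}$ and $\varepsilon=(1,0)$. Then $1/\rho$ is the infimum of $\|J\|\|J^{-1}\|$ over the isomorphic embeddings $J:X\to\ell^1$, and $\rho=0$ if there are none.*

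**Proof.** Here $\varphi(t,w)=t+\|w\|_1$ and $\|(t,w)\|_\varepsilon=|t|+\|w\|_1$. Suppose that $c\|v\|\le\|Jv\|_1\le\|v\|$ for all $v$. Given a countable set $A$, place $J$ on coordinates outside the supports of the elements of $A$. Then $R=(0,J)$ satisfies (1).

Conversely, let $R=(x^*,J)$ satisfy $\|R\|_\varepsilon\le1$ and (1) for $A=\{0\}$. Adding the inequalities for $v$ and $-v$ gives $c\|v\|\le\|Jv\|_1\le\|v\|$. The range of $J$ is separable, so it uses only countably many coordinates. □

For example, $X=\ell^1\oplus_1\ell^\infty_n$ gives $0<\rho<1$ for large $n$, since $\ell^1$ has cotype $2$.

**4. ε-subdifferentials via rapid oscillation.** We finally consider a cone with empty interior, to which Theorem 2.1 does not apply.

**Theorem 4.1.** *Let $Z=L^p[0,1]$, $1\le p<\infty$, with the usual order, and let $\varepsilon\in Z_+\setminus\{0\}$ and $\lambda>0$.*

1. *Let $\dim X<\infty$, let $f$ be proper and l.s.c., and let $T\in\partial^\varepsilon_{\not>}f(u)$. Then there are $u_\lambda$ and $T'\in s\partial_{\not>}f(u_\lambda)$ with $\|u-u_\lambda\|\le\lambda$ and $\|T-T'\|_\varepsilon\le1/\lambda$.*
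2. *Let $\dim X=\infty$ and $\mu>0$. There is a proper l.s.c. function $f$ with $0\in\partial^\varepsilon_{\not>}f(0)$ such that, for $x\in\operatorname{dom}f$ with $\|x\|\le\lambda$, no $T'\in\partial_{\not>}f(x)$ satisfies $\|T'\|_\varepsilon\le\mu$.*

**Proof.** 1. The function $g=f-T$ satisfies the hypothesis of Proposition 2.1. Let $u_\lambda=x$ be the resulting point. By (3),
$$\int_0^1\big(g(y)-g(x)+\lambda^{-1}\|y-x\|\varepsilon\big)^+dt>0\qquad\forall y\in\operatorname{dom}g\setminus\{x\}.\tag{6}$$
Let $\mathcal B$ be the unit ball of $L^\infty([0,1];X^*)$ with its compact weak\* topology. For $\Phi\in\mathcal B$ put $(R_\Phi v)(t)=\langle\Phi(t),v\rangle\varepsilon(t)$ and
$$F(\Phi,y)=\int_0^1\big(g(y)-g(x)+\lambda^{-1}R_\Phi(y-x)\big)^+dt,$$
with $F(\Phi,y)=+\infty$ for $y\notin\operatorname{dom}g$.

For $y\in\operatorname{dom}g$, the function $F(\cdot,y)$ is weak\* l.s.c., because $\int k^+=\sup_E\int_Ek$ over measurable sets $E$. The lower semicontinuity of $g$ gives two estimates that are uniform in $\Phi$:

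(a) if $y_0\in\operatorname{dom}g$ and $\delta>0$, then $F(\Phi,y)\ge F(\Phi,y_0)-\delta$ for all $y$ near $y_0$;

(b) if $y_0\notin\operatorname{dom}g$, then $F(\Phi,y)\ge1$ for all $y$ near $y_0$.

Hence $\{F>0\}$ is open in $\mathcal B\times X$. The annulus $C_k=\{y\mid1/k\le\|y-x\|\le k\}$ is compact, so
$$O_k=\{\Phi\in\mathcal B\mid F(\Phi,y)>0\ \ \forall y\in C_k\}$$
is open.

To prove that $O_k$ is dense, fix $\Phi_0\in\mathcal B$ and a dense sequence $(x_j^*)$ in the unit ball of $X^*$. Take disjoint intervals $I_1,I_2,\dots\subset[0,1)$ of positive lengths and total length $\tau$. Put $\Phi_n(t)=x_j^*$ if the fractional part $\{nt\}$ lies in $I_j$, and $\Phi_n(t)=\Phi_0(t)$ otherwise. We use Fejér's lemma: for measurable $I\subset[0,1)$ and $h\in L^1[0,1]$,
$$\int_0^1h(t)\mathbf 1_I(\{nt\})\,dt\to|I|\int_0^1h(t)\,dt .$$

First, for $\psi\in L^1([0,1];X)$ it gives
$$\limsup_n\Big|\int_0^1\langle\Phi_n-\Phi_0,\psi\rangle\,dt\Big|\le2\tau\|\psi\|_1 .$$
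So $\Phi_n$ eventually lies in any prescribed neighbourhood of $\Phi_0$, provided $\tau$ is small enough.

Second, for $y\in C_k\cap\operatorname{dom}g$ and every $j$ it gives
$$\liminf_nF(\Phi_n,y)\ge|I_j|\int_0^1\big(g(y)-g(x)+\lambda^{-1}x_j^*(y-x)\varepsilon\big)^+dt .$$
By (6), the right side is positive when $x_j^*(y-x)$ is close enough to $\|y-x\|$. By (a) and (b), each point of $C_k$ therefore has a neighbourhood on which $F(\Phi_n,\cdot)>0$ for all large $n$. Compactness gives $\Phi_n\in O_k$ for large $n$, and density follows.

By Baire's theorem there is $\Phi\in\bigcap_kO_k$. The operator $T'=T-R_\Phi/\lambda$ has the required properties.

2. Let $E=\{\varepsilon>0\}$. Let $\mathcal A$ consist of the measurable sets $A\subset E$ with $|A|\ge|E|/2$, taken modulo null sets. It is a Polish space for the distance $|A\triangle A'|$.

Put $\eta=1/(4\mu)$. The closed ball of radius $\eta$ in a separable, closed, infinite-dimensional subspace of $X$ is Polish and not $\sigma$-compact. By Hurewicz's theorem it contains a closed set $P$ homeomorphic to $\mathbb N^{\mathbb N}$. Every nonempty Polish space is a continuous image of $\mathbb N^{\mathbb N}$ (see [9, Section 7] for both facts). So there is a continuous surjection $w\mapsto A_w$ from $P$ onto $\mathcal A$.

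Choose $v\in X$ with $r=\|v\|>\lambda+\eta$, and let $N=\mu(r+\eta)+1$. Define $f(0)=0$,
$$f(\pm v+w)=-\big(\tfrac12\mathbf 1_{A_w}+N\mathbf 1_{E\setminus A_w}\big)\varepsilon\qquad(w\in P),$$
and $f=+\infty$ elsewhere. The domain is closed, and $f$ is continuous on it because $p<\infty$. Hence $f$ is l.s.c. Since $f(\pm v+w)+\varepsilon>0$ on $A_w$, we have $0\in\partial^\varepsilon_{\not>}f(0)$. The only point of $\operatorname{dom}f$ with norm at most $\lambda$ is $0$.

Let $\|T'\|_\varepsilon\le\mu$. For one of the signs $\sigma=\pm1$, the set $A=\{t\in E\mid\sigma(T'v)(t)\ge0\}$ belongs to $\mathcal A$. Choose $w\in P$ with $A_w=A$, and put $y=\sigma v+w$. The function $f(y)-T'y$ is at most $(-\frac12+\mu\eta)\varepsilon=-\varepsilon/4$ on $A$, at most $-\varepsilon$ on $E\setminus A$, and zero off $E$. It therefore belongs to $-Z_+\setminus\{0\}$, and $T'\notin\partial_{\not>}f(0)$. □
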